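# Nonuniform sampling with many scales: a square-sum law for scale separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions $F(x,x/\epsilon_1,\dots,x/\epsilon_n)$ that are bandlimited in $x$ and have $K$ consecutive harmonics in each fast variable, with nonoverlapping frequency bands. Each pair of successive scales has a mismatch $\theta_l$, and standard perturbation estimates require a bound on $\sum\theta_l$. We show that a bound on $\sigma^2=\sum\theta_l^2$ is enough. If $\sigma\le1/40$, there is a grid of Landau's minimal density with condition number $1+O(\sigma)$, uniformly in $n$ and $K$. For commensurate scales and fixed $K$, this order is optimal among all sets of that density. For an infinite hierarchy of ever coarser scales with integer ratios $r_l\ge K$, a stable sampling set exists if and only if $\sum_{K\nmid r_l}r_l^{-2}<\infty$. Equivalently, this condition decides whether the corresponding Cantor–Moran measure has a Fourier frame, and whether it has a Riesz basis of exponentials.

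## 1. Introduction

The heterogeneous multiscale method [7] attaches a small fine grid to each node of a coarse grid. Engquist and Frederick [8] observed that such meshes are natural sampling sets for bandlimited two-scale functions $F(x,x/\epsilon)$, and that they can reach the minimal density of Landau [12].

Many problems have more than two scales, and reiterated homogenization treats arbitrarily many [1]. The two-scale mesh can then be nested. Each nesting has a cost, because the nodes of one level must be moved to multiples of the next period. The relative displacement $\theta_l$ is small when the scales are well separated, but it occurs at every level. This raises a question that is invisible with two scales: *how much scale separation is needed for sampling at the minimal rate to remain stable as the number of scales grows?*

Adding the errors of the levels leads to the condition $\sum\theta_l<\infty$, and the obvious nested grid can indeed lose that much. We show that the nodes can be placed so that the errors add in squares. For commensurate scales we prove two converses that assume no structure of the sampling set. Theorem 4.1 determines the order of the best condition number when $\sum\theta_l^2$ is small. Theorem 4.2 shows that, for infinitely many scales, $\sum\theta_l^2<\infty$ is necessary and sufficient for stable sampling to be possible at all.

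Section 2 introduces the function spaces and §3 reviews earlier work. The results are stated in §4. The grids are constructed in §5, the converses are proved in §6, and §7 concludes.

## 2. Functions with many scales

Write $\mathbf e(t)=e^{2\pi it}$, and let $d(t)$ be the distance from $t$ to $\mathbb Z$. Fix an integer $K\ge2$ and put $\mathcal M=\{m\in\mathbb Z:-K/2<m\le K/2\}$.

A *finite hierarchy* consists of a bandwidth $N>0$ and periods $\epsilon_1>\dots>\epsilon_n>0$. Its functions are
$$f(x)=\sum_{m\in\mathcal M^n}c_m(x)\,\mathbf e\Big(\sum_{l=1}^n m_lx/\epsilon_l\Big),\tag{2.1}$$
where $c_m\in L^2(\mathbb R)$ has spectrum in $[-N,N]$. The class in [8] has $n=1$ and $K=2M+1$. The natural grid spacings and the gaps between the levels are
$$\delta_0=\frac1{2N},\qquad \delta_l=\frac{\epsilon_l}{K},\qquad g_l=\frac{\delta_{l-1}}{\epsilon_l}\qquad(1\le l\le n).$$
We always assume $g_l\ge1$. The bands in (2.1) then do not overlap, and their union $S$ has measure $|S|=2NK^n$.

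Let $\xi_0$ be uniform on $[-N,N]$ and let the digits $m_i$ be uniform on $\mathcal M$, all independent. Denote by $\mu_l$ the law of $\xi_0+\sum_{1\le i\le l}m_i/\epsilon_i$. Thus $\mu_n$ is normalized Lebesgue measure on $S$.

An *infinite hierarchy* has a finest scale but no coarsest one. It consists of periods $\epsilon_l$ for all integers $l\le n$, with $\delta_l=\epsilon_l/K$ and $g_l=\delta_{l-1}/\epsilon_l\ge1$. Here $\mu_l$ is the law of $\sum_{i\le l}m_i/\epsilon_i$, a Cantor–Moran measure. When $g_l=1$ for all $l\le0$, the measure $\mu_0$ is uniform on an interval, and we recover (2.1) up to a modulation.

In both cases we use the Hilbert spaces
$$\mathcal B_l=\Big\{f(x)=\int h(\xi)\,\mathbf e(x\xi)\,d\mu_l(\xi):h\in L^2(\mu_l)\Big\},\qquad \|f\|=\|h\|_{L^2(\mu_l)}.$$
Translations are unitary on $\mathcal B_l$, and point evaluations have norm one. For a finite hierarchy, $\mathcal B_n$ is the class (2.1) and $\|f\|^2=|S|\,\|f\|^2_{L^2(\mathbb R)}$.

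**Definition 2.1.** The *mismatch* at level $l$ and the total mismatch are
$$\theta_l=\begin{cases}0,&g_l\in\mathbb Z,\\ 1/g_l,&g_l\notin\mathbb Z,\end{cases}\qquad\qquad \sigma=\Big(\sum_l\theta_l^2\Big)^{1/2}.$$
A hierarchy is *commensurate* if all ratios $r_l=\epsilon_{l-1}/\epsilon_l=Kg_l$ of successive periods are integers and, in the finite case, $g_1$ is an integer. For such a hierarchy we also put
$$\vartheta_l=d(g_l)/g_l,\qquad \sigma_*=\Big(\sum_l\vartheta_l^2\Big)^{1/2},$$
so that $\sigma/K\le\sigma_*\le\sigma/2$.

## 3. Sampling theory for multiband and Cantor spectra

**Definition 3.1.** A positive Borel measure $\omega$ on $\mathbb R$ is *stable* for $\mathcal B_n$, with bounds $0<A\le B<\infty$, if
$$A\|f\|^2\le\int|f|^2\,d\omega\le B\|f\|^2\qquad\text{for all }f\in\mathcal B_n.\tag{3.1}$$
A countable set $X$ is stable if its counting measure is. Its *condition number* $\kappa(X)$ is the least possible value of $B/A$. It is *exact* if $f\mapsto f|_X$ is an isomorphism of $\mathcal B_n$ onto $\ell^2(X)$.

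Stable sets correspond to frames of exponentials in $L^2(\mu_n)$, and exact sets to Riesz bases. For a finite hierarchy, Landau's theorems [12] show that the lower density
$$D^-(X)=\lim_{r\to\infty}\inf_y\frac{\#(X\cap[y,y+r])}{r}$$
is at least $|S|$ for stable sets and equals $|S|$ for exact sets.

Explicit stability estimates for one fast scale are given in [8], and in [9] for higher dimensions. Every finite union of intervals has an exact set [10], but that theorem gives no uniform bound on $\kappa$. An absolute bound on $\kappa$ is available if a constant multiple of the Landau rate is allowed [15].

For commensurate infinite hierarchies, An and He [3] found an orthogonal basis of exponentials when all $\theta_l$ vanish. Lai and Wang [11] constructed Fourier frames under a condition that, for fixed $K$, reads $\sum\theta_l<\infty$; see also [2]. In the other direction, de Dios Pont, Liehr and Taylor [4] proved that there is no Fourier frame when $K=2$ and $r_l$ is a constant odd integer. This answered a question of Strichartz [16]. Theorem 4.2 locates the threshold between these results.

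Like [2, 15], we use the theorem of Marcus, Spielman and Srivastava. We apply it to rounding errors, rather than to the selection of a subframe, so it introduces no redundant samples.

**Theorem 3.2** ([13, Theorem 1.4]). *Let $v_1,\dots,v_m$ be independent random vectors in $\mathbb C^d$, each with finitely many values. If $\sum\mathbb E\,v_iv_i^*=I$ and $\mathbb E\|v_i\|^2\le\eta$ for all $i$, then $\|\sum v_iv_i^*\|\le(1+\sqrt\eta)^2$ with positive probability.*

The hypothesis $\sum\mathbb E\,v_iv_i^*\le I$ is enough, since short deterministic vectors can be added to obtain equality.

## 4. Main results

**Theorem 4.1.** *Consider a finite hierarchy.*

*(a) If $\sigma\le1/40$, there is an exact set $X$ such that*
$$(1-32\sigma)\|f\|\le\Big(\sum_{x\in X}|f(x)|^2\Big)^{1/2}\le(1+32\sigma)\|f\|\qquad\text{for all }f\in\mathcal B_n.$$

*(b) If $g_l\ge200$ for all $l$, there is an exact set $X$ with $\kappa(X)\le9\exp(C\sigma^2)$, where $C$ is an absolute constant.*

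*(c) If the hierarchy is commensurate, every stable set $X$ with $D^-(X)=|S|$ satisfies*
$$\kappa(X)\ge1+\tfrac1{32}\min(1,\sigma_*)\ge1+\tfrac1{32}\min(1,\sigma/K).$$

Parts (a) and (b) need no arithmetic assumption on the periods. By (b), gaps $g_l\ge200$ with $\sum g_l^{-2}<\infty$ permit sampling at the Landau rate with a condition number independent of $n$.

**Theorem 4.2.** *For a commensurate infinite hierarchy the following are equivalent.*

1. *There is a stable measure for $\mathcal B_n$.*
2. *There is an exact set for $\mathcal B_n$.*
3. $\displaystyle\sum_{l:\,K\nmid r_l}r_l^{-2}<\infty$, *that is, $\sigma<\infty$.*

*For an arbitrary infinite hierarchy with $\sigma\le1/40$, the conclusion of Theorem 4.1(a) holds.*

**Remark 4.3.** Fix $K$ and take $n\geq 2$ scales $\epsilon_l=\epsilon^l/(2N)$, where $1/\epsilon>K$ is an integer not divisible by $K$. Then $\sigma=K\epsilon\sqrt{n-1}$. The best condition number at the Landau rate therefore tends to $1$ if and only if $n\epsilon^2\to0$.

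For infinite hierarchies, the successive ratios $Kj+1$, $j=1,2,\dots$, admit an exact set although $\sum\theta_l=\infty$. The ratios $K\lceil\sqrt j\,\rceil+1$ admit no stable set although they tend to infinity.

### 4.1. Multiband structure of $\mathcal B_l$

Put $\mathcal K_l=(-1)^l\{0,1,\dots,K-1\}$. The alternating sign matters only in Lemma 5.3.

**Lemma 4.4.** *Every $f\in\mathcal B_l$ satisfies $\|f'\|\le(2\pi/\delta_l)\|f\|$. At every level with a period $\epsilon_l$ there is a unique representation*
$$f(x)=\sum_{m\in\mathcal M}c_m(x)\mathbf e(mx/\epsilon_l),\qquad c_m\in\mathcal B_{l-1},\qquad\|f\|^2=K\sum_m\|c_m\|^2.\tag{4.1}$$
*Define $U_{l,k}f(x)=\sum_mc_m(x+k\delta_l)\mathbf e(mk/K)$. Then $f\mapsto(U_{l,k}f)_{k\in\mathcal K_l}$ is unitary from $\mathcal B_l$ onto the direct sum of $K$ copies of $\mathcal B_{l-1}$, and*
$$f(x+k\delta_l)=U_{l,k}f(x)\qquad\text{for }x\in\epsilon_l\mathbb Z.\tag{4.2}$$

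*Proof.* The measure $\mu_l$ is carried by a half-open interval of length $1/\delta_l$ that contains $0$. In the finite case this follows by induction from $1/\delta_{l-1}+(K-1)/\epsilon_l\le1/\delta_l$. In the infinite case it follows from $(K-1)\sum_{i\le l}1/\epsilon_i\le1/\delta_l$, since the largest value of the random sum has probability zero. This gives the derivative bound.

Since $1/\delta_{l-1}\le1/\epsilon_l$, the $K$ translates of $\mu_{l-1}$ whose average is $\mu_l$ are carried by disjoint intervals. Splitting $h$ accordingly gives (4.1). The map $(U_{l,k})_k$ is a discrete Fourier transform in $m$ followed by a translation in each component, so it is unitary. Substitution gives (4.2). ∎

The proof also shows that the digits $m_i$ are almost surely determined by the frequency $\xi$.

## 5. Nonuniform sampling strategy

We first show why the same microgrid should not simply be repeated in every cell.

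**Example 5.1.** Take a commensurate finite hierarchy with $r_l\equiv1\pmod K$ for $2\le l\le n$. For $l<n$ put $h_l=(\epsilon_l-\epsilon_{l+1})/K$, a multiple of $\epsilon_{l+1}$ nearest to $\delta_l$, and put $h_n=\delta_n$. The obvious nested grid is
$$X=\Big\{j\delta_0+\sum_lk_lh_l:\ j\in\mathbb Z,\ 0\le k_l<K\Big\}.$$
We claim that $\kappa(X)\ge\prod_{l=2}^n\big(1+\frac1{\pi r_l}\big)$.

Let $f(x)=\frac{\sin(\pi x/\delta_0)}{\pi x/\delta_0}\prod_{l<n}P_l(x/\epsilon_l)$, where $P_l(y)=(1+\zeta_l\mathbf e(y))/\sqrt2$ and $|\zeta_l|=1$. Then $\|f\|^2=K^n$. Fix $l<n$ and write $r=r_{l+1}\geq 3$ and $\gamma=(1-1/r)/K$. On $X$ we have $x/\epsilon_l\equiv k_l\gamma+u\pmod1$, where $u\in[0,1/r)$ depends only on $k_{l+1},\dots,k_n$. Moreover,
$$\frac1K\sum_{k=0}^{K-1}|P_l(k\gamma+u)|^2=1+\operatorname{Re}\big(\zeta_l\mathbf e(u)z\big),\qquad z=\frac1K\sum_{k=0}^{K-1}\mathbf e(k\gamma),\qquad |z|=\frac{\sin(\pi/r)}{K\sin\pi\gamma}\ge\frac2{\pi r}.$$
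Choose $\zeta_l$ so that $\zeta_l\mathbf e(\frac1{2r})z>0$. The average is then at least $1+1/(\pi r)$. Summing $|f|^2$ over $j,k_1,\dots,k_n$, in this order, shows that $B$ is at least the claimed product. Taking $P_l=1$ instead gives $A\le1$.

We now describe a random grid. Start at a level $p$ with a set $\{x_\alpha:\alpha\in I_p\}\subset\delta_p\mathbb Z$. For $l>p$ put $I_l=I_{l-1}\times\mathcal K_l$ and
$$x_{\alpha,k}=x_\alpha+\Delta_\alpha+k\delta_l.\tag{5.1}$$
Here $x_\alpha+\Delta_\alpha$ is obtained by rounding $x_\alpha$ up or down to $\epsilon_l\mathbb Z$, with probabilities chosen to make the rounding unbiased. The points of level $l$ lie in $\delta_l\mathbb Z$, so no rounding occurs when $g_l$ is an integer. Thus
$$\mathbb E[\Delta_\alpha\mid x_\alpha]=0,\qquad|\Delta_\alpha|\le\theta_l\delta_{l-1}.\tag{5.2}$$
We compare the samples with the deterministic operators
$$V_pf(\alpha)=f(x_\alpha),\qquad V_lf(\alpha,k)=(V_{l-1}U_{l,k}f)(\alpha).$$
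By (4.2), $V_l$ would be the sampling operator if no rounding were needed.

The next lemma is a martingale version of the Taylor series argument of Duffin and Eachus [5]. We state it for general norms because part (b) requires this.

**Lemma 5.2.** *Suppose that the spaces $\mathcal B_l$, $p\le l\le q$, carry equivalent Hilbert norms $|\cdot|_l$ such that*
$$\|V_pf\|_{\ell^2}\le|f|_p,\qquad|f|_l^2=\sum_k|U_{l,k}f|_{l-1}^2\ \ (l>p),\qquad|f'|_l\le\frac b{\delta_l}|f|_l.\tag{5.3}$$
*Assume $s:=b\big(\sum_{p<l\le q}\theta_l^2\big)^{1/2}\le1/4$. Then each $x_\alpha$, $\alpha\in I_q$, can be given one of its finitely many possible values so that*
$$\Big(\sum_{\alpha\in I_q}|f(x_\alpha)-V_qf(\alpha)|^2\Big)^{1/2}\le5s\,|f|_q\qquad\text{for all }f\in\mathcal B_q.\tag{5.4}$$

*Proof.* For $\alpha\in I_l$ consider the random functional $v_\alpha(f)=f(x_\alpha)-V_lf(\alpha)$, and write $|v_\alpha|_*$ for its norm dual to $|\cdot|_l$. Let $a_l$ be the least number such that, for all $f$ and $\alpha$,
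$$\sum_{\alpha\in I_l}\mathbb E|v_\alpha(f)|^2\le a_l^2|f|_l^2,\qquad\mathbb E|v_\alpha|_*^2\le a_l^2.\tag{5.5}$$
Clearly $a_p=0$.

Fix $l>p$ and write $a=a_{l-1}$ and $t=b\theta_l\le1/4$. For $\alpha\in I_{l-1}$ and $\phi=U_{l,k}f$, identity (4.2) gives $f(x_{\alpha,k})=\phi(x_\alpha+\Delta_\alpha)$. Since $\phi$ is entire,
$$v_{\alpha,k}(f)=v_\alpha(\phi)+\Delta_\alpha\phi'(x_\alpha)+\sum_{j\ge2}\frac{\Delta_\alpha^j}{j!}\phi^{(j)}(x_\alpha).\tag{5.6}$$
By (5.3), $V_{l-1}$ is a contraction. Applying (5.5) at level $l-1$ to $\phi^{(j)}$, and using (5.2) and (5.3), we get
$$\Big(\sum_\alpha\mathbb E|\Delta_\alpha^j\phi^{(j)}(x_\alpha)|^2\Big)^{1/2}\le(1+a)\,t^j|\phi|_{l-1}.$$

The first two terms of (5.6) are orthogonal in mean square. Indeed, $v_\alpha(\phi)$ and $\phi'(x_\alpha)$ depend only on $x_\alpha$, and $\mathbb E[\Delta_\alpha\mid x_\alpha]=0$. As $e^t-1-t\le t^2$, it follows that
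$$\Big(\sum_\alpha\mathbb E|v_{\alpha,k}(f)|^2\Big)^{1/2}\le a'\,|U_{l,k}f|_{l-1},\qquad a'=\sqrt{a^2+(1+a)^2t^2}+(1+a)t^2.$$
Squaring and summing over $k$ gives the first bound in (5.5) with the constant $a'$.

For the second bound, fix $\alpha$ and regard the terms of (5.6) as random vectors in the dual of $\mathcal B_{l-1}$. The functional $\phi\mapsto\Delta_\alpha^j\phi^{(j)}(x_\alpha)$ has root mean square norm at most $(1+a)t^j$. The first two terms are again orthogonal, and $U_{l,k}$ is a contraction. Hence $a_l\le a'$.

Put $s_l^2=b^2\sum_{p<i\le l}\theta_i^2$. If $a\le2s_{l-1}+2s_{l-1}^2$, then $a<1$, and the triangle inequality in $\mathbb R^2$ gives
$$a_l\le\sqrt{4s_{l-1}^2+4t^2}+2s_{l-1}^2+2t^2=2s_l+2s_l^2.$$
By induction, $a_q\le5s/2$.

The bounds (5.5) involve only the individual laws of the points. We may therefore take the $x_\alpha$, $\alpha\in I_q$, to be independent. If $s=0$ there is nothing more to prove. Otherwise fix a finite subset of $I_q$, and apply Theorem 3.2 with $\eta=1$ to the vectors $v_\alpha/(5s/2)$, in the span of their possible values. This gives (5.4) with the sum restricted to that subset. Each point has finitely many possible values, so a diagonal argument gives one choice that works for all finite subsets. ∎

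For an infinite hierarchy, we start at level $p$ from the single point $0$. Since $U_{l,0}f(0)=f(0)$ and $0$ is never moved by rounding, extending an index by zeros at coarser levels changes neither $V_qf(\alpha)$ nor the law of $x_\alpha$. Both are therefore defined on the set $I$ of all finitely supported sequences $\alpha=(k_l)_{l\le q}$ with $k_l\in\mathcal K_l$.

The resulting functionals form a system of piecewise exponentials of the kind studied in [6]. We prove its completeness by Strichartz's method [16].

**Lemma 5.3.** *For an infinite hierarchy, $V_q:\mathcal B_q\to\ell^2(I)$ is unitary.*

*Proof.* Fix $p<q$. Iterating Lemma 4.4 identifies $\mathcal B_q$ unitarily with a direct sum of copies of $\mathcal B_p$, indexed by $\alpha=(k_{p+1},\dots,k_q)$. The number $V_qf(\alpha)$ is the value at $0$ of component $\alpha$. Hence the functionals $f\mapsto V_qf(\alpha)$, $\alpha\in I$, are orthonormal. It remains to bound $V_q$ from below on a dense subspace.

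Put
$$D(y)=\frac1K\sum_{m\in\mathcal M}\mathbf e(my),\qquad\text{so that}\qquad|D(y)\sin\pi y|=\frac{|\sin\pi Ky|}{K}.\tag{5.7}$$
Suppose that the density $h$ of $f$ depends only on the digits $m_{p+1},\dots,m_q$. As $p$ varies, such functions are dense. Each is the product of a trigonometric polynomial and the unit vector $u(x)=\prod_{i\le p}D(x/\epsilon_i)$ of $\mathcal B_p$. By the definition of $U_{l,k}$, component $\alpha$ of $f$ is $a_\alpha u(\cdot+t_\alpha)$, where $t_\alpha=\sum_lk_l\delta_l$ and $\sum|a_\alpha|^2=\|f\|^2$.

The signs of the $k_l$ alternate, so
$$|t_\alpha|\le(K-1)(K^{-1}+K^{-3}+\cdots)\,\epsilon_{p+1}=\gamma\epsilon_{p+1},\qquad\gamma=\frac K{K+1}.$$
The function $|D|$ is even and decreases on $[0,1/K]$. Therefore
$$|u(t_\alpha)|\ge\prod_{j\ge1}|D(\gamma K^{-j})|=\frac{\sin\pi\gamma}{\pi\gamma}>0.$$
Thus $\|V_qf\|\ge\frac{\sin\pi\gamma}{\pi\gamma}\|f\|$, with a constant independent of $p$. ∎

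### 5.1. Proof of Theorem 4.1(a) and (b)

*Proof of (a).* Start from $\delta_0\mathbb Z$ at level $0$. The operator $V_0$ is unitary by Shannon's theorem, so $V_n$ is unitary by Lemma 4.4. Apply Lemma 5.2 with the usual norms and $b=2\pi$. The sampling operator is then within $10\pi\sigma\le32\sigma<1$ of $V_n$. It is therefore invertible and has the stated bounds. In particular, the points are distinct. ∎

*Proof of (b).* Divide the levels greedily into consecutive blocks, each with $\sum\theta_l^2\le120^{-2}$. Any two adjacent blocks together exceed this bound, so there are at most $1+2\cdot120^2\sigma^2$ blocks.

Let $p<l\le q$ be a block. Assume that $X_p\subset\delta_p\mathbb Z$ is exact for $\mathcal B_p$, and that the sampled norm $|f|_p=\|f\|_{\ell^2(X_p)}$ satisfies
$$|f'|_p\le(12/\delta_p)|f|_p.\tag{5.8}$$
This holds for $X_0=\delta_0\mathbb Z$. We construct $X_q$ with the same properties and with $\kappa(X_q)\le9\kappa(X_p)$, which proves (b).

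Define $|\cdot|_l$ for $p<l\le q$ by the middle identity in (5.3). Then $V_q$ is unitary for $|\cdot|_q$. By Lemma 4.4, $|\cdot|_q$ is equivalent to $\|\cdot\|$ with the same constants as $|\cdot|_p$.

We claim that $|f'|_l\le(4/\delta_l)|f|_l$ for $l>p$. Assume the corresponding bound at level $l-1$ with the constant $12$, and put $[f]^2=K\sum|c_m|_{l-1}^2$ in (4.1). The coefficients of $f'$ are $c_m'+2\pi im\,c_m/\epsilon_l$, so
$$[f']\le\Big(\frac{12}{Kg_l}+\pi\Big)\frac{[f]}{\delta_l}\le\frac{\pi+0.03}{\delta_l}\,[f].$$
By Taylor's formula, a translation by at most $\epsilon_l$ has norm at most $e^{12/g_l}\le e^{0.06}$ for $|\cdot|_{l-1}$. Hence $e^{-0.06}[f]\le|f|_l\le e^{0.06}[f]$. Since $e^{0.12}(\pi+0.03)<4$, the claim follows by induction.

Lemma 5.2 now applies with $b=12$ and $s\le1/10$. It gives an exact set $X_q\subset\delta_q\mathbb Z$ with
$$\tfrac12|f|_q\le\|f\|_{\ell^2(X_q)}\le\tfrac32|f|_q.$$
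Thus $\kappa(X_q)\le9\kappa(X_p)$. By the claim, the new sampled norm satisfies (5.8) at level $q$. ∎

### 5.2. Proof of the existence statements in Theorem 4.2

Suppose that $\sigma_q^2:=\sum_{l\le q}\theta_l^2\le40^{-2}$. Apply Lemma 5.2 with the usual norms, starting from $\{0\}$ at level $p$. Letting $p\to-\infty$ and using a diagonal argument, we obtain points $x_\alpha\in\delta_q\mathbb Z$, $\alpha\in I$, whose sampling operator is within $32\sigma_q$ of $V_q$. By Lemma 5.3, the case $q=n$ proves the last assertion of the theorem.

Now let the hierarchy be commensurate with $\sigma<\infty$. Choose $q<n$ with $\sigma_{q+1}\le1/100$, take the points just constructed, and round them to $\epsilon_{q+1}\mathbb Z$. Each moves by at most $\theta_{q+1}\delta_q$. By Taylor's formula, the sampling operator changes by at most $1.32(e^{2\pi/100}-1)<0.1$. It stays within $0.42$ of $V_q$, so the rounded points form an exact set $\Lambda\subset\epsilon_{q+1}\mathbb Z$ for $\mathcal B_q$.

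The remaining levels are handled by the Vandermonde argument of [8]. Iterating (4.1), write $f\in\mathcal B_n$ as
$$f(x)=\sum_{m\in\Gamma}c_m(x)\mathbf e(mx/\epsilon_{q+1}),\qquad c_m\in\mathcal B_q,$$
where $\Gamma$ is a set of $P=K^{n-q}$ integers. Choose $\delta>0$ so that the numbers $w_m=\mathbf e(m\delta/\epsilon_{q+1})$ are distinct. On $\Lambda+k\delta$, the function $f$ agrees with $f_k=\sum_mw_m^kc_m$. The map $f\mapsto(f_0,\dots,f_{P-1})$ is an isomorphism onto $\mathcal B_q^P$, and each $\Lambda+k\delta$ is exact for $\mathcal B_q$. Hence $\Lambda+\{0,\delta,\dots,(P-1)\delta\}$ is exact for $\mathcal B_n$. This proves that 3 implies 2. ∎

## 6. Necessary scale separation

If $K\nmid r_l$, the factors $D(x/\epsilon_{l-1})$ and $D(x/\epsilon_l)$ have a common zero. The idea of using such a zero, together with test functions that alter one or two digits, is due to [4]. We quantify the effect of each level and combine the levels by a second moment estimate.

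Let $u_0\in\mathcal B_n$ be the function with density $h=1$.

**Lemma 6.1.** *Consider a finite or infinite commensurate hierarchy. Let $\omega$ satisfy (3.1), and put $\kappa=B/A$ and $d\nu=|u_0|^2d\omega$. For each level with $\vartheta_l>0$ there is a Borel set $E_l\subset\mathbb R\setminus\{0\}$ with the following properties.*

*(i) In an infinite hierarchy, each real number lies in only finitely many $E_l$.*

*(ii) For every nonempty finite set $\mathcal L$ of such levels, with $s=\sum_{l\in\mathcal L}\vartheta_l^2$,*
$$\nu\Big(\bigcup_{l\in\mathcal L}E_l\Big)\ge\frac A{4\kappa}\cdot\frac s{121\kappa+s}.\tag{6.1}$$

*Proof.* The function $u_0$ is the product of the factors $D(x/\epsilon_i)$ and, in the finite case, a sinc factor. Replace finitely many of these factors by $D(x/\epsilon_i-y_i)$, with arbitrary real shifts $y_i$. The result still has norm one, because its density is the unimodular function $\prod\mathbf e(-m_iy_i)$. The integral of its squared modulus against $\omega$ thus lies in $[A,B]$. In particular, $\nu(\mathbb R)\le B$.

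Fix $l$ with $\vartheta_l>0$. Write $r=r_l$, $\beta=d(r/K)>0$ and $y=x/\epsilon_{l-1}$, so that $x/\epsilon_l=ry$. Let $\Phi_l$ be the squared modulus obtained with the shift $1/K$ at level $l-1$. Let $\Psi_l$ be obtained with the additional shift $r/K$ at level $l$. By (5.7),
$$|D(t)\sin\pi t|=|D(t-j/K)\sin\pi(t-j/K)|\qquad(j\in\mathbb Z).\tag{6.2}$$
Put $\eta=1/(2\pi\sqrt\kappa)$ and $G_l=\{x:d(y-1/K)\le\eta\beta/r\}$.

On $G_l$ we have $d(ry-r/K)\le\eta\beta$ and $d(ry)\ge\beta/2$. By (6.2) and the inequality $2d(t)\le|\sin\pi t|\le\pi d(t)$,
$$|D(ry)|\le\pi\eta\,|D(ry-r/K)|.$$
So $\Phi_l\le\Psi_l/(4\kappa)$ on $G_l$, and $\int_{G_l}\Phi_l\,d\omega\le A/4$.

Outside $G_l$, (6.2) gives $\Phi_l=\tau_l^2|u_0|^2$, where
$$\tau_l(x)=\frac{|\sin\pi y|}{|\sin\pi(y-1/K)|}\le1+\frac{\pi/K}{2d(y-1/K)}\le1+\frac{\pi^2\sqrt\kappa}{\vartheta_l}\le\frac{11\sqrt\kappa}{\vartheta_l}.$$
Define
$$E_l=\{x\notin G_l:\tau_l(x)^2\ge1/(4\kappa)\}.$$
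Since $\tau_l(0)=0$, we have $0\notin E_l$. For fixed $x$, $\tau_l(x)\to0$ as $l\to-\infty$, which proves (i).

The points outside $G_l\cup E_l$ contribute at most $\nu(\mathbb R)/(4\kappa)\le A/4$ to $\int\Phi_l\,d\omega$. Hence $Z_l=\tau_l^2\mathbf 1_{E_l}$ satisfies
$$\frac A2\le\int Z_l\,d\nu\le B,\qquad Z_l\le\frac{121\kappa}{\vartheta_l^2}.$$
For $l\ne l'$, the test function with the shift $1/K$ at both levels $l-1$ and $l'-1$ gives $\int Z_lZ_{l'}\,d\nu\le B$. Therefore $Z=\sum_{l\in\mathcal L}\vartheta_l^2Z_l$ satisfies
$$\int Z\,d\nu\ge\frac{As}2,\qquad\int Z^2\,d\nu\le121\kappa Bs+Bs^2.$$
The Cauchy–Schwarz inequality gives $\nu(Z>0)\ge(\int Z\,d\nu)^2/\int Z^2\,d\nu$, which is (6.1). ∎

### 6.1. Completion of the proof of Theorem 4.2

It is clear that 2 implies 1. Suppose that 1 holds and 3 fails. Then $\sum_{l\le q}\vartheta_l^2=\infty$ for every $q$, so (6.1) gives
$$\nu\Big(\bigcup_{l\le q}E_l\Big)\ge\frac A{4\kappa}\qquad\text{for every }q.$$
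By Lemma 6.1(i), these sets decrease to the empty set as $q\to-\infty$. This is impossible because $\nu$ is finite. ∎

### 6.2. Proof of Theorem 4.1(c)

Let $A,B$ be the optimal bounds for $X$, and let $\kappa=B/A$. We may assume $\kappa\le2$ and $\sigma_*>0$. The reproducing kernel of $\mathcal B_n$ at $x$ is the unit vector $u_x=u_0(\cdot-x)$. Put $T=\sum_{x\in X}\langle\cdot,u_x\rangle u_x$, so that $A\le T\le B$. Testing with $u_x$ for some $x\in X$ gives $B\ge1$, and hence $A\ge1/2$.

For $x\in X$, the translate $X-x$ has the same bounds and contains $0$. Apply Lemma 6.1 to its counting measure. The point $0$ has $\nu$-mass one and lies in no $E_l$, so
$$\langle Tu_x,u_x\rangle=\nu(\mathbb R)\ge1+\frac1{16}\cdot\frac{\sigma_*^2}{242+\sigma_*^2}\ge1+\frac{\min(1,\sigma_*^2)}{3888}.\tag{6.3}$$

Next we use the density assumption, following the standard argument of [14], to show that
$$\sup_{x\in X}\langle T^{-1}u_x,u_x\rangle\ge1.\tag{6.4}$$
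Put $w_x=T^{-1}u_x$. For every real $t$ and every $x\in X$,
$$\sum_{x'\in X}u_{x'}(t)\overline{w_{x'}(t)}=1,\qquad\sum_{x'\in X}|w_{x'}(t)|^2\le\frac1A,\qquad\int_{\mathbb R}u_x\overline{w_x}\,dt=\frac{\langle u_x,w_x\rangle}{|S|}.$$
Integrating the first identity over an interval $J$ gives
$$|J|-\frac1{|S|}\sum_{x\in X\cap J}\langle u_x,w_x\rangle=\sum_{x\in X\setminus J}\int_Ju_x\overline{w_x}\,dt-\sum_{x\in X\cap J}\int_{J^c}u_x\overline{w_x}\,dt.$$

The upper bound $B$ limits the number of points of $X$ in a unit interval, and $|u_0(t)|=O(1/(1+|t|))$. Consequently
$$\sum_{x\in X\setminus J}\int_J|u_x|^2\,dt+\sum_{x\in X\cap J}\int_{J^c}|u_x|^2\,dt=O(\log|J|)$$
as $|J|\to\infty$, uniformly in the position of $J$. The two corresponding sums for $w_x$ are $O(|J|)$. By the Cauchy–Schwarz inequality, the right side of the integrated identity is $o(|J|)$. Choosing long intervals with $\#(X\cap J)/|J|\to D^-(X)=|S|$ proves (6.4).

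Finally, Kantorovich's inequality states that every unit vector $u$ satisfies
$$\langle Tu,u\rangle\langle T^{-1}u,u\rangle\le\frac{(A+B)^2}{4AB}=1+\frac{(\kappa-1)^2}{4\kappa}.$$
Together with (6.3) and (6.4), this gives $(\kappa-1)^2\ge\min(1,\sigma_*^2)/972$. Since $972<32^2$, part (c) follows. ∎

## 7. Conclusions

The macro–micro grids of two-scale computation can be nested through any number of well separated scales at Landau's minimal density. With a suitable rounding of the nodes, the condition number is controlled by the sum of the squared mismatches. For commensurate scales and fixed $K$, this quantity gives the optimal order when it is small. For infinite commensurate hierarchies, its finiteness is the exact criterion for stable sampling.

Three limitations remain. The converse statements use integer ratios, and we do not determine the criterion for arbitrary real ones. For finite hierarchies with large $\sigma$, our lower bound stays bounded, so we do not know whether the growth in Theorem 4.1(b) is unavoidable. Finally, Theorem 3.2 shows that a good rounding exists but does not provide an efficient way to find it.

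## References

[1] G. Allaire and M. Briane, *Multiscale convergence and reiterated homogenisation*, Proc. Roy. Soc. Edinburgh Sect. A, 126 (1996).

[2] L. An, X. Fu and C.-K. Lai, *On spectral Cantor–Moran measures and a variant of Bourgain's sum of sine problem*, Adv. Math., 349 (2019).

[3] L.-X. An and X.-G. He, *A class of spectral Moran measures*, J. Funct. Anal., 266 (2014).

[4] J. de Dios Pont, L. Liehr and M. A. Taylor, *Cantor measures with odd base do not admit Fourier frames*, preprint, 2026.

[5] R. J. Duffin and J. J. Eachus, *Some notes on an expansion theorem of Paley and Wiener*, Bull. Amer. Math. Soc., 48 (1942).

[6] D. E. Dutkay, G. Picioroaga and M.-S. Song, *Orthonormal bases generated by Cuntz algebras*, J. Math. Anal. Appl., 409 (2014).

[7] W. E and B. Engquist, *The heterogeneous multiscale methods*, Commun. Math. Sci., 1 (2003).

[8] B. Engquist and C. Frederick, *Nonuniform sampling and multiscale computation*, arXiv:1309.2349, 2013.

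[9] C. Frederick, *An $L^2$-stability estimate for periodic nonuniform sampling in higher dimensions*, Linear Algebra Appl., 555 (2018).

[10] G. Kozma and S. Nitzan, *Combining Riesz bases*, Invent. Math., 199 (2015).

[11] C.-K. Lai and Y. Wang, *Non-spectral fractal measures with Fourier frames*, J. Fractal Geom., 4 (2017).

[12] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math., 117 (1967).

[13] A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math., 182 (2015).

[14] S. Nitzan and A. Olevskii, *Revisiting Landau's density theorems for Paley–Wiener spaces*, C. R. Math. Acad. Sci. Paris, 350 (2012).

[15] S. Nitzan, A. Olevskii and A. Ulanovskii, *Exponential frames on unbounded sets*, Proc. Amer. Math. Soc., 144 (2016).

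[16] R. S. Strichartz, *Mock Fourier series and transforms associated with certain Cantor measures*, J. Anal. Math., 81 (2000).
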